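# Adherence-Aware Q-Learning Needs Time Proportional to the Adherence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a human decision-maker (HDM) follows only a fraction $\theta$ of an algorithm's recommendations, the algorithm must learn from experiments that are often not carried out. Adherence-aware Q-learning is known to converge in this setting. In this letter, we determine its rate up to logarithmic factors. If the effective horizon is $H$ and each recommendation is tried with frequency $\nu$, an $\varepsilon$-optimal recommendation law is learned in $\theta H^4/(\nu\varepsilon^2)$ interactions, plus a burn-in time. Lower adherence therefore makes learning faster. The bound holds along a single trajectory, with $\theta$ unknown, under arbitrary adaptive exploration. We prove that no constant step size does better, and that the algorithm is minimax optimal precisely when $\theta=O(1/H)$.

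## I. Introduction

Recommendation systems in retail, medicine, and driving act through people who are free to overrule them, and who often do [3]. Grand-Clément and Pauphilet [2] modeled this as a Markov decision process (MDP) in which an HDM follows a recommendation with probability $\theta$ and otherwise applies a baseline law. Faros, Dave, and Malikopoulos [1] proposed a Q-learning algorithm for the case in which $\theta$ and the dynamics are unknown. Their guarantee is asymptotic, and their evidence on the role of $\theta$ is numerical. Since every sample is a real human decision, one needs to know how long learning takes and whether a reluctant HDM prolongs it.

Earlier work on adherence does not answer this. Shani, Efroni, and Mannor [4] used the same update to account for forced exploration and proved asymptotic convergence. Chen *et al.* [5] gave finite-sample bounds for model-based methods, but those bounds do not depend on the adherence level.

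Finite-time results for ordinary Q-learning fall into two groups. Write $H=1/(1-\lambda)$, where $\lambda$ is the discount factor. *(1) Fixed sampling:* Li *et al.* [6] proved that, for $\varepsilon\le1$, temporal-difference learning needs about $H^3/\varepsilon^2$ samples per entry and Q-learning about $H^4/\varepsilon^2$. Their trajectory bound assumes a fixed exploration law. *(2) Adaptive exploration:* For laws that depend on the current estimates, as in [1], the bounds we know of are polynomially weaker in the horizon or the exploration rate [7]–[9]. For example, [9] obtains $H^5/\varepsilon^2$.

In this letter, we obtain the sharp rate for every $\theta$ under adaptive exploration. Up to logarithms and burn-in, the number of interactions is $1/(\nu\varepsilon^2)$ times the entry below.

| | $\theta\le 1/H$ | $\theta\ge 1/H$ |
|---|---|---|
| Adherence-aware Q-learning | $\theta H^4$ | $\theta H^4$ |
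| Best possible algorithm | $\theta H^4$ | $H^3$ |
| Ordinary Q-learning on recommendations (accuracy of its table) | not studied | $H^4$ |

The proof rests on one observation. When the HDM ignores a recommendation, the baseline entry just read by the update is the next entry to be updated. An exponential potential then telescopes along the trajectory, and estimation bias accumulates only over the roughly $\theta H$ decisions that the algorithm controls.

We contribute (1) a finite-time guarantee for both the Q-function and the recommendation law (Theorem 1), which to our knowledge is new under adaptive exploration even for $\theta=1$, (2) a lower bound for all algorithms (Theorem 2), and (3) a matching lower bound for all constant step sizes (Theorem 3).

Section II sets up the model. Section III states the algorithm and proves its rate. Section IV gives the examples behind the lower bounds, and Section V concludes.

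## II. Modeling Framework

### A. Problem Formulation

Let $\mathcal X$ and $\mathcal U$ be finite sets of states and actions, with $|\mathcal U|\ge2$ and $N=|\mathcal X||\mathcal U|$. Let $\lambda\in(0,1)$. The HDM has a baseline law $g^{\rm b}:\mathcal X\to\mathcal U$, and we call $b(x)=(x,g^{\rm b}(x))$ the *baseline pair* of $x$. Step $t$ proceeds as follows.

1. In state $X_t$, the algorithm recommends $U^{\rm r}_t$, which may be any randomized function of the past.
2. The HDM tosses a fresh coin. The executed action $U_t$ is $U_t^{\rm r}$ with probability $\theta$, and $g^{\rm b}(X_t)$ otherwise.
3. A reward $R_t\in[0,1]$ and a successor $X_t'$ are drawn from $P(\cdot\,|\,X_t,U_t)$.
4. With conditional probability at least $\lambda$, the episode continues and $X_{t+1}=X_t'$. Otherwise a new episode starts in an arbitrary state.

This covers both one unbroken trajectory and geometric episodes of mean length $H$. Let $I_t=(X_t,U_t)$, and let $\mathcal F_t$ be the history up to and including $I_t$. Then

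$$
\mathbb P\big(I_{t+1}=b(X'_t)\,\big|\,\mathcal F_t,R_t,X'_t\big)\ge\lambda(1-\theta).\tag{1}
$$

A *table* is a function $q:\mathcal X\times\mathcal U\to\mathbb R$. Inequalities between tables are entrywise, and $\|\cdot\|$ is the maximum norm. For a possibly randomized stationary law $g$, write $q(x,g)=\sum_u g(u|x)q(x,u)$. The values of recommending $g$ at adherence level $\vartheta$ are given by

$$
Q^g_\vartheta(x,u)=\mathbb E_{x,u}\big[R+\lambda V^g_\vartheta(X')\big],\qquad
V^g_\vartheta(x)=\vartheta Q^g_\vartheta(x,g)+(1-\vartheta)Q^g_\vartheta(b(x)).
$$

We omit the subscript when $\vartheta=\theta$, and put $V^*=\max_gV^g$.

**Problem 1.** Find the number of steps needed to output, with probability at least $1-\delta$, an *$\varepsilon$-optimal* law, that is, a law $g$ with $\|V^*-V^g\|\le\varepsilon$.

We make two assumptions.

**Assumption 1.** The kernel $P$ and the level $\theta\in(0,1]$ are unknown. The baseline law is known and deterministic.

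This is the information structure of [1]. A mixed or unknown baseline is also covered if advice can be withheld and the algorithm sees when the HDM acts alone. In that case, treat "act alone" as one additional action.

**Assumption 2.** There are $\nu\in(0,1]$ and an integer $\tau\ge1$ with the following property. For every $t$ and every pair $(x,u)$, given the history before step $t$, with probability at least $1/2$ action $u$ is recommended in state $x$ at least $\nu\tau$ times in the next $\tau$ steps.

The assumption concerns recommendations, so a non-baseline action may be executed with frequency only $\theta\nu$. It requires no stationarity. If states are visited with frequency $\nu_0$ in the same sense, a greedy rule that explores with probability $\gamma$ has $\nu$ of order $\gamma\nu_0/|\mathcal U|$.

### B. Preliminary Results

Recommendations are the actions of an ordinary MDP [2]. Hence some deterministic law $g^*$ attains $V^*$ in every state, is greedy for $Q^*=Q^{g^*}$, and satisfies $Q^*\ge Q^g$ for all $g$. The definitions give

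$$
(V^*-V^g)(x)=\theta\big[Q^*(x,g^*)-Q^*(x,g)\big]+\lambda\,\mathbb E\big[(V^*-V^g)(X')\big],
$$

where $X'$ is the successor when $g$ is recommended. Therefore

$$
\|V^*-V^g\|\le\theta H\max_x\big[Q^*(x,g^*)-Q^*(x,g)\big].\tag{2}
$$

Set
$$D=1+\theta H,\qquad w=\min\{1,\theta H\}.$$
By (2), every law is $wH$-optimal, so only $\varepsilon\le wH$ is of interest. The next lemma bounds the effect of a wrong adherence level. Here $\mathrm{kl}$ is the Bernoulli relative entropy.

**Lemma 1.** *If $\mathrm{kl}(\vartheta\|\theta)\le\kappa$, then $\vartheta\le2\theta+2\kappa$, and $\|Q^g_\vartheta-Q^g\|\le H^{3/2}\sqrt\kappa$ for every $g$.*

*Proof.* For $\vartheta\ge\theta$, the standard bound $\mathrm{kl}(\vartheta\|\theta)\ge(\vartheta-\theta)^2/(2\vartheta)$ gives $\vartheta-\theta\le\sqrt{2\vartheta\kappa}\le\vartheta/2+\kappa$. The reward $t$ steps ahead depends on $t$ coins, so by Pinsker's inequality its mean changes by at most $\sqrt{t\kappa}$. Finally, $\sum_t\lambda^t\sqrt t\le H^{3/2}$ by Jensen's inequality. ∎

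## III. Q-Learning Approach

The HDM's coin is visible only when the recommendation differs from the baseline action. Let $\theta_t$ be the fraction of such recommendations followed so far. The update of [1], with step size $\alpha\in(0,1]$, changes only the entry $I_t$:

$$
Q_{t+1}(I_t)=(1-\alpha)Q_t(I_t)+\alpha\Big[R_t+\lambda\theta_t\max_uQ_t(X'_t,u)+\lambda(1-\theta_t)Q_t(b(X'_t))\Big].\tag{3}
$$

We keep this update and add a short warm-up and a rule for reading off the law. In each state, we return the action that has attained the largest Q-value *at any time*.

> **Algorithm 1: Adherence-aware Q-learning with records**
>
> **Parameters:** step size $\alpha$ and number of steps $T\ge1$.
>
> **Warm-up:** recommend non-baseline actions for $\lceil H/\alpha\rceil$ steps to start the estimate of $\theta$.
>
> **Initialize:** $Q_0=0$, $m=0$, $\hat g=g^{\rm b}$.
>
> **For** $t=0,\dots,T-1$:
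> 1. Recommend by any exploration rule, and observe $U_t,R_t,X_t'$.
> 2. Compute $\theta_t$ and apply (3).
> 3. If $Q_{t+1}(I_t)>m(X_t)$, set $m(X_t)\leftarrow Q_{t+1}(I_t)$ and $\hat g(X_t)\leftarrow U_t$.
>
> **Return** $\hat g$.

### A. Proof of the convergence rate

For $\delta\in(0,1)$, let

$$
L=\log\frac{14NT}{\delta}>2,\qquad T_0=\frac{D}{\theta\nu\alpha}+H\tau L .
$$

In Lemmas 2–4, we fix $\vartheta\in[\theta,1]$ and write

$$
a=\lambda(1-\vartheta),\qquad k=1-a,\qquad D_\vartheta=kH=1+\lambda\vartheta H\le H .
$$

We first prove a maximal inequality along the trajectory. We then use it to compare the iterates with the value of a stationary law, and finally show that the initial table is forgotten.

Several ingredients have precedents. Conservation of flow explains the stability of on-policy temporal-difference learning [10]. Exponential potentials are standard in load balancing [11], and exponential Bellman operators go back to [12]. Monotone value estimates certify policies in [13], and Lemma 4 is a two-rate version of the epoch argument in [7].

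**Definition 1.** For $\beta>0$ and $m:\mathcal X\to[0,H]$, the *risk-sensitive baseline operator* is

$$
(\mathcal J_mq)(x,u)=\frac{4\alpha k}\beta+\frac1\beta\log\mathbb E_{x,u}\exp\Big(\beta\big[R+\lambda\vartheta\, m(X')+a\,q(b(X'))\big]\Big).
$$

This operator is monotone in $m$ and $q$, and it is a contraction in $q$ with modulus $a$. Its fixed point $Z(m)$ is therefore nondecreasing in $m$. Comparison with constant tables gives $0\le Z(m)\le H+4\alpha/\beta$.

**Lemma 2.** *Let $\alpha\le1/2$ and $\beta>0$. Let $\Delta_t$ be $\mathcal F_t$-measurable tables with $\Delta_0\le0$, $\Delta_{t+1}\le\Delta_t$ off $I_t$, and*

$$
\Delta_{t+1}(I_t)\le(1-\alpha)\Delta_t(I_t)+\alpha\big[a\,\Delta_t(b(X_t'))+\xi_t\big].
$$

*Suppose that $\xi_t$ is determined by $(\mathcal F_t,R_t,X'_t)$, that $\mathbb E[e^{\beta\xi_t}|\mathcal F_t]\le1-2\alpha k$, and that $\beta\xi_t\ge-k$ whenever $b(X'_t)=I_t$. Then, with probability at least $1-2(N+T)e^{-L}$, we have $\Delta_t\le2\alpha L/\beta$ for all $t\le T$.*

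*Proof.* Define

$$
f_t=\exp\Big(\frac{\beta\Delta_t}{2\alpha}\Big),\qquad \Phi_t=\sum_{x,u}f_t(x,u)-\alpha f_t(I_t).
$$

Fix $t$, and abbreviate $f=f_t$, $\xi=\xi_t$, $i=I_t$, and $j=b(X'_t)$. The recursion gives
$$f_{t+1}(i)\le f(i)^{1-\alpha}f(j)^{\alpha a}e^{\beta\xi/2}.$$
The right side is the geometric mean of $f(i)$, $f(j)$, $1$, and $f(i)e^{\beta\xi}$ with weights $\frac12-\alpha$, $\alpha a$, $\alpha k$, and $\frac12$. It is at most their arithmetic mean, which equals $f(i)+d$ with

$$
d=-\alpha f(i)+\alpha af(j)+\alpha k+\tfrac12f(i)(e^{\beta\xi}-1).
$$

Let $\tilde f$ be $f$ with $d$ added to entry $i$. Then $0<f_{t+1}\le\tilde f$, so $\Phi_{t+1}\le\sum\tilde f-\alpha\tilde f(I_{t+1})$. The table $\tilde f$ is determined by $(\mathcal F_t,R_t,X_t')$. By (1), $I_{t+1}=j$ with conditional probability at least $a$. Hence

$$
\begin{aligned}
\mathbb E[\Phi_{t+1}|\mathcal F_t,R_t,X_t']&\le\sum\tilde f-\alpha a\tilde f(j)\\
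&=\Phi_t+\alpha k+\tfrac12f(i)(e^{\beta\xi}-1)-\alpha a\,d\,\mathbf 1\{j=i\}.
\end{aligned}\tag{4}
$$

If $j=i$, then $e^{\beta\xi}-1\ge-k$, so $d\ge-(\alpha k+k/2)f(i)\ge-kf(i)$. The last term of (4) is thus at most $\alpha kf(i)$. The preceding term has conditional mean at most $-\alpha kf(i)$ given $\mathcal F_t$. It follows that $\mathbb E[\Phi_{t+1}|\mathcal F_t]\le\Phi_t+1$.

So $\Phi_t+T-t$ is a nonnegative supermartingale for $t\le T$, with initial value at most $N+T$. Since $\Phi_t\ge\frac12\|f_t\|$, the maximal inequality bounds the probability that some $\|f_t\|$ exceeds $e^L$ by $2(N+T)e^{-L}$. ∎

The next lemma shows that all iterates lie nearly below the true value of a single stationary law. It needs no assumption on exploration.

**Lemma 3.** *Let $q_t$ be tables with values in $[0,H]$ and let $g_t$ be randomized laws, both $\mathcal F_t$-measurable. Suppose that $q_0=0$, that $q_{t+1}=q_t$ off $I_t$, and that*

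$$
q_{t+1}(I_t)\le(1-\alpha)q_t(I_t)+\alpha\big[R_t+\lambda\vartheta\,q_t(X'_t,g_t)+a\,q_t(b(X'_t))\big].
$$

*Let $\bar g(\cdot|x)=g_s(\cdot|x)$ for the first $s\le T$ that maximizes $q_s(x,g_s)$. Then, with probability at least $1-2(N+T)e^{-L}$,*

$$
q_t\le Q^{\bar g}_\vartheta+4H\sqrt{2\alpha D_\vartheta L}\qquad\text{for all }t\le T .
$$

*Proof.* Put $\beta=\sqrt{2\alpha D_\vartheta L}/H$, so that the claimed error is $4\beta H^2$. The claim is trivial unless $\beta H\le1/4$, which we assume. This also gives $\alpha\le1/64$.

*Step 1: comparison with the records.* Let $m_t(x)=\max_{s\le t}q_s(x,g_s)$ and $Z_t=Z(m_t)$. The tables $Z_t$ are adapted and nondecreasing in $t$. Thus $\Delta_t=q_t-Z_t$ satisfies the recursion of Lemma 2 with

$$
\xi_t=R_t+\lambda\vartheta\,m_t(X'_t)+aZ_t(b(X'_t))-Z_t(I_t).
$$

The fixed-point equation gives $\mathbb E[e^{\beta\xi_t}|\mathcal F_t]=e^{-4\alpha k}\le1-2\alpha k$. If $b(X_t')=I_t$, then
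$$\beta\xi_t\ge-k\beta Z_t(I_t)\ge-k(\beta H+4\alpha)\ge-k.$$
By Lemma 2, with the stated probability,

$$
q_t\le Z_t+\zeta\le Z_T+\zeta\quad\text{for all }t\le T,\qquad\text{where }\zeta=2\alpha L/\beta.\tag{5}
$$

We fix an outcome in this event. In particular, $m_T(x)\le Z_T(x,\bar g)+\zeta$ for every $x$.

*Step 2: comparison with $\bar g$.* Insert the last inequality into $Z_T=\mathcal J_{m_T}Z_T$, and set
$$\tilde Z=Z_T-H\big(4\alpha k/\beta+\lambda\vartheta\zeta\big).$$
Consider the Markov chain of executed pairs when $\bar g$ is recommended at level $\vartheta$, and let $I'$ be the pair that follows $i$. Two applications of Jensen's inequality give

$$
e^{\beta\tilde Z(i)}\le\mathbb E_i\,e^{\beta[R+\lambda\tilde Z(I')]}\le\mathbb E_i\Big[e^{\beta R}\big(1-\lambda+\lambda e^{\beta\tilde Z(I')}\big)\Big].
$$

Since $\lambda e^\beta<1$, iteration yields $e^{\beta\tilde Z(i)}\le\mathbb E_ie^{\beta G}$. Here $G$ is the sum of the first $M$ rewards of the chain, and $M\ge1$ is an independent geometric variable with mean $H$. We have $\mathbb E_iG=Q^{\bar g}_\vartheta(i)$, $0\le G\le M$, and

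$$
\mathbb Ee^{\beta M}=\frac1{1-H(1-e^{-\beta})}\le\frac1{1-\beta H}.
$$

The function $e^y-1-y$ increases for $y\ge0$, so

$$
\beta\tilde Z(i)\le\mathbb E_ie^{\beta G}-1\le\beta Q^{\bar g}_\vartheta(i)+\frac{(\beta H)^2}{1-\beta H}.
$$

Thus $\tilde Z\le Q^{\bar g}_\vartheta+2\beta H^2$. Combining this with (5) and $L>2$,

$$
q_t-Q^{\bar g}_\vartheta\le2\beta H^2+\frac{\alpha D_\vartheta(4+2L)}\beta\le4\beta H^2.\qquad∎
$$

Exploration enters only through the following lemma.

**Lemma 4.** *Suppose that Assumption 2 holds, $\alpha L\le1$, and $D_\vartheta\le2D$. With probability at least $1-2NTe^{-L}$, the following is true. If nonnegative tables satisfy $e_0\le H$, $e_{t+1}=e_t$ off $I_t$, and*

$$
e_{t+1}(I_t)\le(1-\alpha)e_t(I_t)+\alpha\big[\lambda\vartheta\|e_t\|+a\,e_t(b(X_t'))\big],
$$

*then $\|e_t\|\le2H\exp(-t/(640T_0))$ for all $t\le T$.*

*Proof.* Consider $J=\lceil4n/(\nu\tau)+8L\rceil$ consecutive windows of length $\tau$. Their total length is at most $4n/\nu+9\tau L$. For a given pair, the number of windows with at least $\nu\tau$ recommendations dominates a $\mathrm{Bin}(J,\frac12)$ variable. By Hoeffding's inequality, the pair is recommended at least $n$ times, except with probability $e^{-J/8}\le e^{-L}$.

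Call this interval a *short stage* when $n=n_1=\lceil1/\alpha\rceil$, and a *long stage* when $n=\lceil8n_1/\theta\rceil$. A recommended baseline action is always executed. Of the first $\lceil8n_1/\theta\rceil$ recommendations of any pair, at least $n_1$ are executed, except with probability $e^{-n_1}\le e^{-L}$ by Chernoff's bound.

Divide time into epochs, each consisting of $\lceil2/k\rceil$ short stages followed by one long stage. By a union bound, with the stated probability, up to time $T$ every short stage updates every baseline pair at least $n_1$ times, and every long stage updates every pair at least $n_1$ times. Since $H\le D/\theta$, an epoch has length at most

$$
\frac{3H}{D_\vartheta}\Big(\frac8{\nu\alpha}+9\tau L\Big)+\frac{68}{\theta\nu\alpha}+9\tau L\le\frac{160\,T_0}{D_\vartheta}.
$$

The norm $\|e_t\|$ never increases. Let $E$ be its value at the start of an epoch, and put $y_t=e_t-(1-1/D_\vartheta)E$. During the epoch, $y_t\le E/D_\vartheta$ and

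$$
y_{t+1}(I_t)\le(1-\alpha)y_t(I_t)+\alpha a\,y_t(b(X_t')).
$$

A bound $Y\ge0$ on the baseline entries of $y_t$ persists. Since $(1-\alpha)^{n_1}\le\frac12$, each short stage improves it to $aY+kY/2=(1-k/2)Y$. After the short stages, the baseline entries are at most $E/(2D_\vartheta)$. After the long stage, all entries are at most $3E/(4D_\vartheta)$.

Each epoch therefore multiplies $\|e_t\|$ by at most $1-1/(4D_\vartheta)$. At least $tD_\vartheta/(160T_0)-1$ epochs end by time $t$, which gives the claim. ∎

We can now prove the main result.

**Theorem 1.** *Under Assumptions 1 and 2, let*

$$
\rho_t=9H\sqrt{\alpha(1+\theta H)L}+2H\exp\Big(-\frac t{640\,T_0}\Big).
$$

*With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\|Q_t-Q^*\|\le\rho_t\ \text{ for all }t\le T,\qquad\text{and}\qquad\|V^*-V^{\hat g}\|\le2w\rho_T .
$$

*Proof.* Let $\sigma=9H\sqrt{\alpha DL}$. We may assume $\sigma<H$, since otherwise both claims are trivial. Then $\alpha L<1/81$.

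*Adherence estimate.* Let $[\theta_-,\theta_+]=\{\vartheta:\mathrm{kl}(\vartheta\|\theta)\le\alpha L/H\}$. The coins used by the estimator are selected before they are tossed, so they are independent Bernoulli variables with mean $\theta$. The average $\hat\theta$ of the first $n$ satisfies $\mathbb P(n\,\mathrm{kl}(\hat\theta\|\theta)>L)\le2e^{-L}$. Owing to the warm-up, all $\theta_t$ lie in $[\theta_-,\theta_+]$, except with probability $2(T+1)e^{-L}$.

Take $\vartheta=\theta_+$. By Lemma 1, $D_\vartheta\le2D$, and replacing $\theta$ by $\theta_\pm$ changes any $Q^g$ by at most $\sigma/9$. The error in Lemma 3 is at most $8\sigma/9$.

On the observed samples, run two auxiliary copies of (3) with $\theta_t$ clipped to $[\theta_-,\theta_+]$. Start $\underline Q_t$ at $0$ and $\overline Q_t$ at $H$. Both stay in $[0,H]$, and $\underline Q_t\le\overline Q_t$. When no clipping occurs, $\underline Q_t=Q_t$.

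*Upper estimate.* The target in (3) is nondecreasing in $\theta_t$. Hence Lemma 3 applies to $\underline Q_t$ with $g_t$ greedy, breaking ties in favor of the baseline. When no clipping occurs, the resulting $\bar g$ is $\hat g$, and

$$
Q_t\le Q^{\hat g}+\sigma\le Q^*+\sigma\qquad(t\le T).\tag{6}
$$

*Lower estimate.* Let $g^\circ$ use $g^*$ with probability $\theta_-/\theta_+$ and $g^{\rm b}$ otherwise. The target for $\overline Q_t$ is at least
$$R_t+\lambda\vartheta\,\overline Q_t(X'_t,g^\circ)+a\,\overline Q_t(b(X'_t)).$$
So Lemma 3 applies to $H-\overline Q_t$, with rewards $1-R_t$ and $g_t\equiv g^\circ$. As $Q^{g^\circ}_{\theta_+}=Q^{g^*}_{\theta_-}$, it gives $\overline Q_t\ge Q^*-\sigma$. Lemma 4 applies to $\overline Q_t-\underline Q_t$, and hence

$$
Q_t\ge Q^*-\rho_t\qquad(t\le T).\tag{7}
$$

The failure probabilities total at most $14NTe^{-L}=\delta$, and (6)–(7) prove the first claim.

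*The returned law.* Apply (6) at the time when the final record $m(x)$ was set, and then apply (7):

$$
Q^{\hat g}(x,\hat g)\ge m(x)-\sigma\ge Q_T(x,g^*)-\sigma\ge Q^*(x,g^*)-2\rho_T.\tag{8}
$$

Likewise $Q^{\hat g}(b(x))\ge Q^*(b(x))-2\rho_T$, so $\|V^*-V^{\hat g}\|\le2\rho_T$. Since $Q^*\ge Q^{\hat g}$, (8) and (2) also give $\|V^*-V^{\hat g}\|\le2\theta H\rho_T$. ∎

**Corollary 1.** *Let $0<\varepsilon\le wH$ and $\alpha=\varepsilon^2/(36^2w^2H^2DL)$. There is an absolute constant $C$ such that $\hat g$ is $\varepsilon$-optimal with probability at least $1-\delta$ whenever*

$$
T\ge C\Big(\frac{\theta H^4}{\nu\varepsilon^2}+H\tau\Big)L\log\frac{8H}\varepsilon.\tag{9}
$$

*If $\theta H\ge1$, then on the same event $\|Q_t-Q^*\|\le\varepsilon$ for all $T/2\le t\le T$.*

*Proof.* This step size gives $2w\sigma=\varepsilon/2$. Since $wD\le2\theta H$, we have $D/(\theta\nu\alpha)=O(\theta H^4L/(\nu\varepsilon^2))$. So (9) ensures $2w\rho_t\le\varepsilon$ for $t\ge T/2$. ∎

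The warm-up takes at most $T_0+1$ steps and does not affect the order of (9). Tuning $\alpha$ requires $\theta$ only up to a constant factor.

**Remark 1.** If $\theta H\le1$, then by (2) the plain greedy law of $Q_T$ has the same guarantee as $\hat g$. If $\theta=1$, (3) is ordinary Q-learning, and (9) extends the $H^4/\varepsilon^2$ rate of [6] to adaptive exploration and all $\varepsilon\le H$.

## IV. Worst-Case Examples

In this section, $\lambda\ge1/2$ and $\theta$ is given to the learner. Thus $\theta_t\equiv\theta$ and there is no warm-up. We let $c>0$ be a sufficiently small absolute constant and assume

$$
0<\varepsilon\le cwH,\qquad0<\nu\le\frac c{\log(H/\varepsilon)},\qquad\tau=\lceil80H/\nu\rceil .
$$

With this $\tau$, the first term of (9) determines its order whenever $\varepsilon\le H\sqrt\theta$.

### A. A three-state example

The following family adapts the examples of [14] and [6]. The states are $z,x_+,x_-$. The actions are $0$ and $1$, and the baseline action is always $0$.

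- The states $x_+$ and $x_-$ are absorbing, with rewards $1$ and $0$.
- In $z$, action $0$ pays $r_0$ and stays.
- In $z$, action $1$ pays $r_1$ and leaves with probability $p=w/(\theta H)$. On leaving, it goes to $x_+$ with probability $s$ and to $x_-$ otherwise.

For $\eta\le1/2$, define the exploration scheme $\mathcal E(\eta)$ as follows. An episode ends with probability $1/H$ after each step. It starts in each absorbing state with probability $\eta/2$, and otherwise in $z$. Action $1$ is recommended with probability $\eta$ in $z$ and with probability $1/2$ elsewhere.

**Lemma 5.** *Under $\mathcal E(\eta)$, given any past, each pair is recommended at least $\eta n/10$ times in the next $n\ge800H/\eta$ steps with probability at least $19/20$. In particular, Assumption 2 holds if $\eta\ge10\nu$.*

*Proof.* The state–recommendation pairs form a Markov chain. The stationary mass of $z$ is $(1-\eta)/(1+\lambda\eta w)\ge1/3$, and each absorbing state has mass at least $\eta/2$. So each pair has mass at least $\eta/4$.

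Two copies of the chain can be coupled at the first episode end, so after $j$ steps their laws are within $\lambda^j$ in total variation. The count therefore has mean $\mu\ge\eta n/4-H\ge\eta n/5$ and variance at most $\mu(1+2\sum_{j\ge1}\lambda^j)\le2H\mu$. By Chebyshev's inequality, it falls below $\mu/2$ with probability at most $8H/\mu\le1/20$. ∎

An *instance* is a member of this family together with a scheme $\mathcal E(\eta)$, where $10\nu\le\eta\le1/2$.

### B. Limits of every algorithm

**Theorem 2.** *If $T\le c\min\{\theta H^4,H^3\}/(\nu\varepsilon^2)$, then every rule that maps $T$ observed steps to a law fails, on some instance, to be $\varepsilon$-optimal with probability at least $1/4$.*

*Proof.* Take $\eta=10\nu$, $r_0=r_1=\frac12$, and $s=\frac12\pm d$, where $d=7\varepsilon/(wH)\le\frac14$. For any law $g$, the quantity $V^g(z)-H/2$ takes opposite values in the two instances. It is zero for action $0$, and for action $1$ its magnitude is

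$$
\frac{\lambda wHd}{1+\lambda w}\ge\frac{wHd}3>2\varepsilon .
$$

The two losses of any law sum to this magnitude, so no law is $\varepsilon$-optimal in both instances.

The instances differ only in the destinations of departures from $z$. The expected number of departures is at most $T\eta w/H$, and each contributes relative entropy at most $22d^2$. The total is $O(T\nu\varepsilon^2/(wH^3))$, which is at most $1/2$ for small $c$. By Pinsker's inequality, the two failure probabilities sum to at least $1/2$. ∎

**Remark 2.** For $\theta H\le1$, Theorem 2 matches Corollary 1. For $\theta H\ge1$, it is matched by the model-based method of [15]. That method finds an $\varepsilon$-optimal policy, for any $\varepsilon\le H$, from $H^3/\varepsilon^2$ independent samples per pair, up to logarithms. It can be applied to the MDP whose actions are the recommendations.

### C. Limits of every step size

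A small step size learns too slowly, while a large one causes the overestimation analyzed in [6]. The next theorem shows that no intermediate choice improves on (9).

**Theorem 3.** *Let $\theta H\ge1$ and $T\le c\,\theta H^4/(\nu\varepsilon^2)$. For every $\alpha\in(0,1]$, there is an instance on which, with probability at least $1/2$, the law $\hat g$ is not $\varepsilon$-optimal and $\max_{T/2\le t\le T}\|Q_t-Q^*\|>\varepsilon$.*

*Proof.* Here $\theta p=1/H$.

*Case 1: $\alpha\nu T\le H/500$.* Take $\eta=10\nu$, $r_0=\frac14$, $r_1=0$, and $s=1$. Recommending $0$ in $z$ has value $H/4$. Recommending $1$ has value at least $\lambda H/(1+\lambda)\ge H/3$.

By induction, $\mathbb P(X_t\ne z)\le2\eta$, so $\mathbb P(I_t\ne(z,0))\le3\eta$. By Markov's inequality, with probability at least $1/2$, at most $60\nu T\le T/2$ steps have $I_t\ne(z,0)$. We work on this event.

An update at $x_+$ raises the larger entry there by at most $\alpha$. Both entries at $x_+$ therefore stay at most $60\alpha\nu T<H/8$, whereas their true value is $H$. Each update of $(z,0)$ has target at least $\frac14+\lambda Q_t(z,0)$, so

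$$
m(z)\ge Q_T(z,0)\ge\frac H4\big(1-e^{-\alpha T/(2H)}\big)\ge\min\Big\{\frac{\alpha T}{16},\frac H8\Big\}>60\alpha\nu T .
$$

Every target for $(z,1)$ is then at most $\lambda m(z)<m(z)$. Hence $\hat g(z)=0$, which loses at least $H/12>\varepsilon$.

*Case 2: $\alpha\nu T>H/500$.* Put $B=H\min\{1,\sqrt{\alpha\theta H}\}$. The assumptions imply

$$
B\ge K\varepsilon,\qquad\alpha T/H\ge K\log(H/\varepsilon),\tag{10}
$$

where $K$ can be made as large as we wish by decreasing $c$. Take $\eta=s=r_1=\frac12$ and $r_0=\frac12+4\varepsilon/H$. Recommending $0$ in $z$ has value $H/2+4\varepsilon$. Recommending $1$ has value $H/2+4\varepsilon(1-\theta)/(1+\lambda)$, and so loses more than $\varepsilon$.

It suffices to show that an entry at $z$ exceeds $H/2+5\varepsilon$ at some time in $[T/2,T]$. The table then has error above $\varepsilon$. Moreover, all targets for $(z,0)$ are at most $r_0+\lambda m(z)<m(z)$, so $\hat g(z)=1$.

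By Lemma 5, with probability at least $9/10$, the pair $(x_+,0)$ is updated at least $T/60$ times before time $\lceil T/2\rceil$, and $z$ is visited at least $T/60$ times in the remaining steps. By (10), the first event keeps $Q_t(x_+,0)\ge H-\varepsilon$ from time $\lceil T/2\rceil$ on. Assume that event, and follow the process along its later visits to $z$, continued past $T$ if necessary. Write

$$
A_u=Q_t(z,u)-H/2,\qquad W=A_1-A_0,\qquad v=A_0+\theta W^+,
$$

where $y^\pm=\max\{\pm y,0\}$. Let primes denote values after one visit, and let $\mathbb E$ be conditional on the past. The entries at $x_-$ are zero, and the value read at $x_+$ is $H-\chi$ for some $\chi\in[0,\varepsilon]$. From (3),

$$
\begin{aligned}
\mathbb E[A_0'-A_0]&=\alpha\big(1-\tfrac\theta2\big)\big[\theta W^+-v/H+r_0-\tfrac12\big],\\
\mathbb E[A_1'-A_1]&=\alpha\tfrac\theta2\big[\theta W^+-W-v/H-\lambda p\,(v+\chi/2)\big].
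\end{aligned}
$$

Using only $0\le r_0-\frac12\le4\varepsilon/H$, we obtain

$$
\begin{aligned}
\mathbb E[A_0'+A_1'-A_0-A_1]&\ge\alpha\Big[\frac{\theta|W|}2-\frac{(1+\lambda/2)v+\varepsilon/4}H\Big],\\
\big|\mathbb E[W'-W]\big|&\le\alpha\Big[\frac{3\theta|W|}2+\frac{2|v|+5\varepsilon}H\Big].
\end{aligned}\tag{11}
$$

Thus any difference between the two entries pushes their sum upward. To show that noise maintains such a difference, let $\omega=\alpha H^2/B\ge\alpha H$ and $h(y)=\sqrt{y^2+\omega^2}-\omega$. The function $h$ is convex, with $|h'|\le1$ and $0\le h(y)\le|y|$. Also $h''\ge1/(12\omega)$ on $[-2\omega,2\omega]$.

Each of the two departures from $z$ has probability $1/(4H)$, and their values of $W'$ differ by at least $\alpha H/4$. So one of them moves $W$ by at least $\alpha H/8$. If $|W|\le\omega$, this outcome has Taylor remainder at least $(\alpha H/8)^2/(24\omega)=\alpha B/1536$. If $|W|>\omega$, then $\theta|W|\ge B/H$, because $B^2\le\alpha\theta H^3$. In both cases, with $c_0=1/6144$,

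$$
\mathbb E\big[h(W')-h(W)-h'(W)(W'-W)\big]\ge c_0\alpha\big(B/H-\theta|W|\big).\tag{12}
$$

Set $\Gamma=5B-A_0-A_1-h(W)/10$. Suppose $\max\{A_0,A_1\}\le5\varepsilon$, so that $v\le5\varepsilon$. Then (11), (12), and $\theta H\ge1$ give

$$
\mathbb E[\Gamma-\Gamma']\ge\frac\alpha H\Big(\frac{|W|}3+v^--10\varepsilon+\frac{c_0B}{10}\Big)\ge\frac{c_0\alpha}{100H}\,\Gamma .
$$

The last step uses (10) and $\Gamma\le5B+2v^-+2|W|$.

Initially $\Gamma\le6H$. One update moves an entry by at most $\alpha H\le B$. Hence $\Gamma\ge5B-2\max\{A_0,A_1\}\ge B$ up to and including the first exit from the region $\max\{A_0,A_1\}\le5\varepsilon$. The probability of staying in this region for $\lceil T/60\rceil$ visits is therefore at most

$$
\frac{6H}B\exp\Big(-\frac{c_0\alpha T}{6000H}\Big)\le\frac1{10},
$$

by (10). The required overestimate occurs with probability at least $4/5$. ∎

**Remark 3.** One could instead treat the HDM as part of the environment and run ordinary Q-learning on the recommendations. For $\theta H\ge1$ and $r_0=r_1=\frac12$, this learner faces exactly our example with adherence level $1$. The conclusions about the table in both cases above hold for these rewards. With any constant step size, it therefore needs order $H^4/(\nu\varepsilon^2)$ steps to keep its table $\varepsilon$-accurate on $[T/2,T]$. Corollary 1 with $\theta=1$ gives the matching upper bound. Adherence awareness thus saves a factor of $1/\theta$ up to logarithms, which can be as large as $H$.

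## V. Concluding Remarks

We showed that adherence-aware Q-learning finds an $\varepsilon$-optimal recommendation law in $\theta H^4/(\nu\varepsilon^2)$ interactions, up to logarithms and burn-in, and that this rate is sharp. An HDM who adheres less supplies fewer experiments, but also acts on fewer of the algorithm's errors, and the second effect is the stronger one. The algorithm is minimax optimal when the HDM follows $O(1)$ recommendations per effective horizon. Beyond that point, it loses a factor of $\theta H$ to the best algorithm.

Theorem 3 treats constant step sizes, as used in the experiments of [1], and leaves general schedules open. Other open directions are adherence that changes with the HDM's trust, and the reward lost while learning.
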